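# Narrow Networks for General Gaussian Targets: Precise Asymptotics in Width and Sample Size, and Optimal Weak Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can a network with $k$ first-layer units learn a target function from $n$ Gaussian samples in dimension $d$? We answer this question exactly for Bayesian networks under logarithmic loss, for every noise-stable target, every width $k=o(d)$ and every sample size $d\lesssim n=o(d^2)$. The target need not have any low-dimensional structure, and the network need not be able to represent it. The optimal loss over all such networks is the minimum of an explicit potential over overlap matrices of rank at most $k$. When $k\gg n/d$, the same formula is the Bayes-optimal learning curve of the target. For multi-index models, we also find the optimal weak recovery threshold of Gibbs estimators with $k$ neurons, over all bounded Lipschitz losses, convex or not. The optimal spectral threshold of Kovačević, Zhang and Mondelli appears as the rank-one, small-overlap bound on this threshold. The proofs show that a narrow learner performs as it would on the best $k$-dimensional marginal of the target. They require no concentration of overlaps.

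## 1 Introduction

A neural network reads its input through a limited number of linear projections, and it must learn them from a limited number of samples. This paper determines the joint cost of the two limitations. We consider a dataset $\{(a_i,y_i)\}_{i=1}^n$ generated as
$$a_i\sim\mathcal N(0,I_d),\qquad y_i\sim f(\,\cdot\mid O^\top a_i), \tag{1}$$
where $O$ is an unknown orthogonal matrix and the *target* $f$ maps $\mathbb R^d$ to distributions on labels. If $f$ depends only on a vector $s$ of $p$ coordinates, with $p$ fixed, then (1) is a multi-index model. We allow $f$ to depend on all $d$ coordinates.

Our starting point is a result of Kovačević, Zhang and Mondelli [KZM25]. For multi-index models, they analyze the top eigenvectors of $\sum_i\mathcal T(y_i)a_ia_i^\top$ and optimize the preprocessing $\mathcal T$. The smallest ratio $n/d$ at which weak recovery is then possible is
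$$\delta_c=\Big[\max_{\|u\|=1}\mathbb E\big(u^\top E(y)u\big)^2\Big]^{-1},\qquad E(y)=\mathbb E[ss^\top-I_p\mid y]. \tag{2}$$
For fixed $u$, this is the spectral threshold of the *single*-index model that links $y$ to $\langle u,s\rangle$. So a method that fits one direction does as well as if all but the best direction of the teacher were noise.

We show that this is an instance of a general law. It holds for nonlinear learners of any sublinear width, along the whole learning curve, and without the multi-index assumption. Let $x,z$ be independent standard Gaussian vectors and $y\sim f(\cdot\mid x)$. For a symmetric matrix $0\preceq Q\preceq I$, set
$$\xi_Q=Q^{1/2}x+(I-Q)^{1/2}z,\qquad \kappa(Q)=-\tfrac12\log\det(I-Q)-\tfrac12\operatorname{tr}Q .$$
With $h(Q)=H(y\mid\xi_Q,\|x\|)$ and $\delta=n/d$, define
$$\mathcal L_k(\delta)=\min_{0\preceq Q\prec I_d,\ \operatorname{rank}Q\le k}\Big\{h(Q)+\frac{\kappa(Q)}{\delta}\Big\}. \tag{3}$$

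**Main contributions.**

1. We prove that $\mathcal L_k(n/d)$ is the optimal online logarithmic loss of Bayesian networks whose first layer has width $k$, whatever their later layers are. This is an exact joint scaling law in width and sample size, for a learner that is in general misspecified.
2. For $k\gg n/d$, we prove that no learner of any kind does better. Thus one formula gives the Bayes-optimal learning curve of every noise-stable target for $d\lesssim n=o(d^2)$.
3. For multi-index models, we identify the optimal weak recovery threshold of Gibbs estimators with $k$ neurons. This gives an exact criterion for the optimality of (2).

## 2 Related work

**Spectral estimators.** The optimal single-index threshold is due to [MM19], and (2) is due to [KZM25]. The threshold of approximate message passing (AMP) for multi-index models was computed in [TDD+24]. Matrix-valued preprocessing attains it, as conjectured in [DDM+25] and proved in [KMP26]. These works keep $p$ and $n/d$ fixed.

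**Bayes-optimal learning.** For one index, (3) without the rank constraint is the classical replica formula, proved in [BKM+19]. For a fixed number of indices, a replica formula is established in [AMB+18] under a technical assumption, which its authors note later techniques can avoid. Scaling laws for hierarchical multi-index targets are derived in [DKLM26]. Wide random deep teachers reduce to generalized linear models when $n\asymp d$ [CTBB25]. For $n\gg d$, [NB26] derives learning curves of two-layer teachers heuristically and studies the effect of the student's width empirically. In the related problem of matrix factorization, [BKR24] proves a replica formula for rank $o(\sqrt{\log d})$. Our proof handles a number of indices up to $o(d)$.

**Misspecified students.** For a given non-convex loss, replica symmetry can break, and the optimal empirical risk is described by a conjectural Parisi formula [MZ26]. Rigorous formulas exist in special cases such as mismatched linear regression [BCPS25]. Under-parameterized students are studied at the population level in [SBGB23], and the role of width is determined up to polynomial factors in [VH26]. We know of no earlier exact formula for the optimum over students of a given width. As in [KZM25], the optimum is much simpler than the performance of an individual method.

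## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathrm{St}(d,k)$ for the $d\times k$ matrices with orthonormal columns. Entropy $H$ and mutual information $I$ are in nats. The matrix $A$ has rows $a_i^\top$, and $Y=(y_1,\dots,y_n)$. Limits are taken as $d\to\infty$.

**Targets.** The target $f=f_d$ may change with $d$. We assume the following.

- **(A1)** $O$ is Haar distributed and independent of $A$. The label set $\mathcal Y$ has fixed finite size $K\ge2$.
- **(A2)** $\delta=n/d$ is bounded away from $0$, and $n=o(d^2)$.
- **(A3)** The target is noise-stable:
$$\lim_{\eta\to0}\limsup_{d\to\infty}\mathbb E\big\|f(\cdot\mid x)-f(\cdot\mid\sqrt{1-\eta}\,x+\sqrt\eta\,z)\big\|_1=0 .$$

Assumption (A3) holds for every fixed measurable link function of finitely many coordinates. It also holds for every uniformly Lipschitz sequence of targets, such as softmax networks of fixed depth and arbitrary widths with Lipschitz activations and bounded weight operator norms. A rotation-equivariant learner has the same loss for every $O$, so for such learners the randomness of $O$ is no restriction. Remark 1 treats real-valued labels.

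**Students.** A *link* on $\mathbb R^k$ is a measurable family of distributions $g(\cdot\mid u,r)$ on $\mathcal Y$, with $u\in\mathbb R^k$ and $r\ge0$. It is $L$*-Lipschitz* if $\|g(\cdot\mid u,r)-g(\cdot\mid u',r)\|_1\le L\|u-u'\|$. It is $L$*-regular* if in addition $g\ge1/L$.

**Definition 1.** A $(k,L)$*-student* is a prior $\pi$ on pairs $(\Theta,g)$, where $\Theta\in\mathbb R^{d\times k}$, $\|\Theta\|\le1$, and $g$ is an $L$-Lipschitz link. Its evidence and loss are
$$Z_\pi=\int\prod_{i=1}^ng(y_i\mid\Theta^\top a_i,\|a_i\|)\,d\pi(\Theta,g),\qquad \mathrm{Loss}(\pi)=-\frac1n\,\mathbb E\log Z_\pi .$$

Here $\Theta$ is the first layer and $g$ is the rest of the network, which may also use the norm of the input. The prior may depend on $f,n,d$, but not on $O$. By the chain rule, $\mathrm{Loss}(\pi)$ is the average over $i\le n$ of the expected logarithmic test loss of the posterior predictor trained on $i-1$ samples. The smallest such average over *all* predictors is $H(Y\mid A)/n$.

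## 4 Main results

Our first result gives the optimal loss at each width.

**Theorem 1.** *Assume (A1)–(A3) and $1\le k=o(d)$.*

*(i) For every fixed $L$, every sequence of $(k,L)$-students satisfies $\mathrm{Loss}(\pi)\ge\mathcal L_k(\delta)-o(1)$.*

*(ii) For every $\epsilon>0$ there is $L$ such that, for all large $d$, some $(k,L)$-student satisfies $\mathrm{Loss}(\pi)\le\mathcal L_k(\delta)+\epsilon$. Its link is deterministic, and the nonzero columns of its first layer form a uniformly random orthonormal frame.*

In words, the best student sees the input through a Gaussian channel with overlap $Q$, and it pays $d\,\kappa(Q)$ nats to acquire this channel. The sample size determines how far that price is amortized. The width only limits the rank of $Q$.

Our second result says that width beyond order $n/d$ brings no gain, even to an unrestricted learner.

**Theorem 2.** *Assume (A1)–(A3), $k=o(d)$ and $k/\delta\to\infty$. Then*
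$$\tfrac1nH(Y\mid A)=\mathcal L_k(\delta)+o(1).$$
*Moreover, fix $\tau\in(0,1)$ and let $Q_\pm$ be minimizers in (3) for the sample sizes $n_\pm=\lfloor(1\pm\tau)n\rfloor$. The Bayes-optimal test loss $e_n=H(y_{n+1}\mid a_{n+1},A,Y)$ satisfies*
$$h(Q_+)-o(1)\le e_n\le h(Q_-)+o(1).$$

The two-sided form allows for jumps of the minimizer, that is, for first-order phase transitions.

**Remark 1.** For real-valued labels, take densities with respect to the law of $y$. Then $h(Q)$ becomes $-I(y;\xi_Q,\|x\|)$ and $H(Y\mid A)$ becomes $-I(Y;A)$. Both theorems remain true if, for each $\epsilon>0$, some fixed finite quantization $[y]$ satisfies $\limsup_dI(y;x\mid[y])\le\epsilon$; see Appendix F. This covers uniformly bounded regression functions with additive Gaussian noise of fixed variance.

Our third result concerns the setting of [KZM25]. Let $p$ and $k$ be fixed, let $n/d\to\delta\in(0,\infty)$, and let $W$ be uniform on $\mathrm{St}(d,p)$. The label $y_i\in\mathbb R$ is drawn from a fixed kernel applied to $s_i=W^\top a_i$; correlations between signals can be absorbed into this kernel. We assume only that $I(y;s)<\infty$.

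A *loss* is a fixed bounded measurable function $\ell(u,y)$ that is Lipschitz in $u\in\mathbb R^k$, uniformly in $y$. Its *Gibbs estimator* is a sample $\hat\Theta$ from the density proportional to $\exp(-\sum_i\ell(\Theta^\top a_i,y_i))$ on $\mathrm{St}(d,k)$. Rescaling $\ell$ gives every fixed temperature. With $\xi_Q$ now built from $s$, define
$$\Psi(Q)=I(y;\xi_Q),\qquad \delta_k=\inf\Big\{\frac{\kappa(Q)}{\Psi(Q)}:\ 0\preceq Q\prec I_p,\ \operatorname{rank}Q\le k,\ \Psi(Q)>0\Big\}.$$

**Theorem 3.** *(i) If $\delta<\delta_k$, then for every loss the Gibbs estimator satisfies $\|W^\top\hat\Theta\|\to0$ in probability.*

*(ii) If $\delta>\delta_k$, there are a loss and $c>0$ such that $\mathbb P(\|W^\top\hat\Theta\|\ge c)\to1$.*

*(iii) If $\delta<\delta_p$, then $\|W^\top\hat\Theta\|\to0$ in probability for every estimator $\hat\Theta(A,Y)\in\mathrm{St}(d,k)$.*

In words, $\delta_1\ge\dots\ge\delta_p$ are the optimal thresholds with $1,\dots,p$ neurons, and the last is the information-theoretic threshold.

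**Remark 2.** Letting $Q\to0$ along a ray gives (Appendix F)
$$\delta_k\le\Big[\max_{M\succeq0,\ \|M\|_F=1,\ \operatorname{rank}M\le k}\mathbb E\operatorname{tr}\big(E(y)ME(y)M\big)\Big]^{-1}. \tag{4}$$
The right side is (2) for $k=1$, and it is the AMP threshold of [TDD+24, KMP26] for $k=p$. When $\delta_c<\infty$, no Gibbs estimator with $k$ neurons improves on the threshold of [KZM25] if and only if $\delta_c\Psi(Q)\le\kappa(Q)$ for all $Q$ of rank at most $k$.

**An example.** The effect of width can be exponential. For $y=\operatorname{sign}(s_1\cdots s_p)$ and large $p$, we have $\delta_p=O(p\log p)$, whereas $e^{cp}\le\delta_1<\infty$ (Appendix F).

## 5 Proof techniques

**Varying the dimension.** We first compute the label entropy of a well-specified model with a growing number of indices (Appendix A). Revealing a direction orthogonal to the signal lowers the dimension by one. A maximum-entropy argument shows that, up to a small error, this is worth at least $\kappa(M^\top M)$ nats, where $M$ is the posterior mean.

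This inequality yields both bounds. For the lower bound, we remove samples and dimensions together, in the spirit of the cavity schemes of [ASS03, BKR24]. For the upper bound, we start in a much larger dimension with strong Gaussian side information, and we remove dimensions and side information together. Only the convexity of $\kappa$ is needed along this path.

**Passing to a marginal.** A first layer of width $k$ overlaps with at most $k$ signal directions. If we resample the inputs along all other signal directions, its empirical loss barely changes, and the data become those of a $k$-index model. A covering argument shows that the log-evidence is the maximum of the log-evidences on these marginals (Appendix B). On each marginal, the matched student is optimal by Gibbs' inequality.

**Reducing the target.** After changing a small fraction of the labels, any noise-stable target becomes a model with $O(n/d)$ indices (Appendix C). The indices are the top eigenvectors of an influence matrix, a device familiar from agnostic learning [DKK+21]. Concentration on the orthogonal group shows that $n$ labels reveal too little about the remaining directions to help prediction.

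## 6 Concluding remarks

One potential determines the optimal loss at every sublinear width, the Bayes-optimal learning curve below the quadratic scale, and the weak recovery thresholds. The results are statistical: the optimal students may be hard to sample from, and a prescribed architecture need not attain the bound. We do not expect (3) to hold for $n\asymp d^2$, where quadratic forms of extensive rank become learnable [MTM+24]. It would be interesting to know whether gradient descent at width $k$ obeys a similar rank constraint.

## Appendix A. The label entropy with a growing number of indices

Given a link $\phi$ on $\mathbb R^p$, the *index model* consists of independent variables $W\sim\mathrm{Unif}(\mathrm{St}(d,p))$, $a_i\sim\mathcal N(0,I_d)$ and i.i.d. covariates $R=(r_1,\dots,r_n)$, together with labels $y_i\sim\phi(\cdot\mid W^\top a_i,r_i)$. The law of $r_i$ is arbitrary and stays fixed when we vary the dimension. With $\xi_Q$ built from $s=W^\top a$, put
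$$h_\phi(Q)=H(y\mid\xi_Q,r),\qquad\mathcal L(\phi)=\min_{0\preceq Q\prec I_p}\{h_\phi(Q)+\kappa(Q)/\delta\}\le\log K.$$

**Proposition 1.** *Fix $L$. Let $\delta$ be bounded away from $0$, $p=o(d)$ and $p^2=o(n)$. Uniformly over $L$-regular links and covariate laws,*
$$\tfrac1nH(Y\mid A,R)=\mathcal L(\phi)+o(1).$$

### A.1 Auxiliary results

Let $\omega(\epsilon)=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)+\epsilon\log K$ for $\epsilon\le1/2$. We use two standard continuity bounds.

- **(F1)** If $Y,Y'\in\mathcal Y^n$ differ in at most $\epsilon n$ places on average, then $|H(Y\mid X)-H(Y'\mid X)|\le n\omega(\epsilon)$. This is Fano's inequality.
- **(F2)** If $(y,X)$ and $(y',X')$ are within $\epsilon$ in total variation, then $|H(y\mid X)-H(y'\mid X')|\le\omega(\epsilon)$. To see this, couple them and condition on whether they agree.

By (F2), $h$ is continuous on $\{Q\prec I\}$, so the minimum in (3) is attained. We also use that the unit ball of an $m$-dimensional normed space has an $\epsilon$-net of size at most $(3/\epsilon)^m$.

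**Lemma 1.** *Let $\phi$ be $L$-regular and $C_L=2KL^3$. If $0\preceq Q,Q'\preceq I$ and $Q\preceq Q'+\epsilon I$, then $h_\phi(Q)\ge h_\phi(Q')-C_L\epsilon$.*

*Proof.* Observing $\xi_Q$ amounts to observing $\mathbb E[s\mid\xi_Q]\sim\mathcal N(0,Q)$, the residual being an independent $\mathcal N(0,I-Q)$ vector. For $Q_1\preceq Q_2$, write
$$s=Q_1^{1/2}z_1+(Q_2-Q_1)^{1/2}z_2+(I-Q_2)^{1/2}z_3$$
with independent standard Gaussians. Then $h_\phi(Q_1)-h_\phi(Q_2)=I(y;z_2\mid z_1,r)$. Each probability $\mathbb P(y\mid z_1,z_2,r)$ is at least $1/L$ and is $L\|Q_2-Q_1\|^{1/2}$-Lipschitz in $z_2$. Bounding KL by $\chi^2$ and using the Gaussian Poincaré inequality gives
$$0\le h_\phi(Q_1)-h_\phi(Q_2)\le KL^3\|Q_2-Q_1\|.$$
Apply this along $Q\succeq\frac{Q}{1+\epsilon}\preceq\frac{Q'+\epsilon I}{1+\epsilon}\succeq Q'$, where the two outer differences have norm at most $\epsilon$. ∎

**Lemma 2.** *Let $W$ be uniform on $\mathrm{St}(D,p)$, let $X$ be any random variable, and put $M=\mathbb E[W\mid X]$. Given $(W,X)$, let $F$ be a uniform orthonormal $m$-frame orthogonal to $W$. If $D-m\ge2p$, then*
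$$I(F;X)\ge m\,\mathbb E\kappa(M^\top M)-\frac{mp^2}{2(D-m)}.$$

*Proof.* Let $m=1$, and multiply $F$ by an independent $\chi_D$ variable to get $v\sim\mathcal N(0,I_D)$. Then $\mathbb E[vv^\top\mid X]=\frac D{D-p}(I-\Pi)$, where $\Pi=\mathbb E[WW^\top\mid X]$ has trace $p$. Since Gaussians maximize entropy,
$$I(F;X)=I(v;X)\ge-\tfrac12\mathbb E\log\det\mathbb E[vv^\top\mid X]=\mathbb E\kappa(\Pi)+\tfrac p2+\tfrac D2\log\big(1-\tfrac pD\big)\ge\mathbb E\kappa(\Pi)-\tfrac{p^2}{2D}.$$
As $\Pi\succeq MM^\top$, we have $\kappa(\Pi)\ge\kappa(M^\top M)$.

For general $m$, apply the chain rule to the columns of $F$. Given the earlier columns, $W$ is uniform in their orthogonal complement, so the case $m=1$ applies, with $M$ conditioned on these columns as well. Jensen's inequality removes this conditioning, because $\kappa(M^\top M)=\sum_{l\ge2}\operatorname{tr}(M^\top M)^l/(2l)$ is convex in $M$. ∎

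**Lemma 3.** *Let $\Phi:\{0,\dots,T\}^2\to\mathbb R$ be nondecreasing in each variable. Suppose that $2\Phi(i,j)-\Phi(i-1,j)-\Phi(i,j-1)\ge c$ for all $i,j\ge1$. Then $\Phi(T,T)-\Phi(0,0)\ge c\,(T-\sqrt T)$.*

*Proof.* We may assume $c\ge0$. Start at $(T,T)$ and repeatedly decrease a uniformly chosen coordinate by one, until the time $\sigma\le2T$ at which a coordinate vanishes. At that time $2T-\sigma=|i-j|$. As $i-j$ is a simple random walk, $\mathbb E|i-j|\le\sqrt{2T}$. Each step lowers $\Phi$ by at least $c/2$ in conditional expectation, and the final value is at least $\Phi(0,0)$. ∎

### A.2 Proof of the lower bound in Proposition 1

Fix integers $T,J$ and $\epsilon\in(0,1)$. Put $b=\lfloor n/(T+1)\rfloor$ and $m=\lfloor d/(T+1)\rfloor$. Let $\Phi(i,j)$ be the value of $H(Y\mid A,R)$ with $ib$ samples in dimension $D=(j+1)m$.

Revealing a frame $F$ as in Lemma 2 produces the same model in dimension $D-m$. Hence the entropy is nondecreasing in the dimension, as well as in the number of samples. Writing $\mathcal D=(A,R,Y)$ for the data at $(i,j)$, we have
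$$\Phi(i,j)-\Phi(i,j-1)=I(F;\mathcal D).$$

Fix $i,j\ge1$. Draw $W_1,\dots,W_J$ independently from the posterior given $\mathcal D$. Choose from them a matrix $\Omega\in\mathrm{St}(D,Jp)$ whose range contains their columns. Let $\Gamma$ be the point nearest to $\Omega^\top W$ in an $\epsilon$-net of the operator-norm unit ball, so that $H(\Gamma)\le Jp^2\log(3/\epsilon)=o(n)$. Put $X=(\mathcal D,W_1,\dots,W_J,\Gamma)$ and $M=\mathbb E[W\mid X]$.

*Removing dimensions.* The posterior samples add no information to $\mathcal D$. By Lemma 2,
$$\Phi(i,j)-\Phi(i,j-1)\ge I(F;X)-H(\Gamma)\ge m\,\mathbb E\kappa(M^\top M)-o(n). \tag{5}$$

*Removing samples.* Let $(a,r,y)$ be a fresh sample and $e=H(y\mid a,r,\mathcal D)$. By exchangeability, entropy increments decrease with the sample size, so $\Phi(i,j)-\Phi(i-1,j)\ge be$.

Put $\hat\phi=J^{-1}\sum_l\phi(\cdot\mid W_l^\top a,r)$ and $\bar\phi=\mathbb E[\hat\phi\mid\mathcal D,a,r]$. The law of $y$ given $(\mathcal D,a,r,W_1,\dots,W_J)$ is $\bar\phi$. Therefore
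$$-\mathbb E\log\hat\phi(y)=e+\mathbb E\,\mathrm{KL}(\bar\phi\,\|\,\hat\phi)\le e+L\,\mathbb E\|\hat\phi-\bar\phi\|^2\le e+L/J.$$
On the other hand, given $(W,W_1,\dots,W_J)$, the predictor $\hat\phi$ is a function of $(\Omega^\top a,r)$, and $\mathbb E[W^\top a\mid\Omega^\top a]$ has covariance $W^\top\Omega\Omega^\top W$. Hence
$$-\mathbb E\log\hat\phi(y)\ge\mathbb E\,h_\phi(W^\top\Omega\Omega^\top W).$$
Both $\Omega^\top W$ and $\Omega^\top M$ are within $\epsilon$ of $\Gamma$, so $W^\top\Omega\Omega^\top W\preceq M^\top M+4\epsilon I$. Lemma 1 gives
$$\Phi(i,j)-\Phi(i-1,j)\ge b\,\big(\mathbb E\,h_\phi(M^\top M)-4C_L\epsilon-L/J\big). \tag{6}$$

Adding (5) and (6), Lemma 3 applies with $c=\frac n{T+1}\big(\mathcal L(\phi)-4C_L\epsilon-L/J-o(1)\big)$. The entropy of interest is at least $\Phi(T,T)$, and $\Phi(0,0)=0$. Let $d\to\infty$, and then $T,J\to\infty$ and $\epsilon\to0$. ∎

### A.3 Proof of the upper bound in Proposition 1

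Let $Q$ attain $\mathcal L(\phi)$, so that $\kappa(Q)\le\delta\log K$. Put
$$\Lambda=Q(I-Q)^{-1},\qquad c_0=\tfrac12\log\det(I+\Lambda)=\kappa(Q)+\tfrac12\operatorname{tr}Q.$$
Fix an integer $T$ and let $N=Td$. For $0\le i,j\le N$, take the model with $n$ samples in dimension $d+i$. Add the observation $\Xi_j=\sqrt j\,W\Lambda^{1/2}+G$, where $G$ is an independent standard Gaussian matrix. Now define
$$\Phi(i,j)=I(W;\mathcal D,\Xi_j),\qquad M=\mathbb E[W\mid\mathcal D,\Xi_j].$$

*Increments.* Let $u$ be a uniform unit vector orthogonal to $W$. Given $u$, the components of $A$ and $\Xi_j$ along $u$ are independent noise, so $I(W;\mathcal D,\Xi_j\mid u)=\Phi(i-1,j)$. The chain rule and Lemma 2 give
$$\Phi(i,j)-\Phi(i-1,j)=I(u;\mathcal D,\Xi_j)\ge\mathbb E\kappa(M^\top M)-\frac{p^2}{2d}.$$
For real $j$, the I-MMSE identity [GSV05] states that $\partial_j\Phi=\frac12\mathbb E\|(W-M)\Lambda^{1/2}\|_F^2$. This error is nonincreasing in $j$, so
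$$\Phi(i,j)-\Phi(i,j-1)\ge\tfrac12\mathbb E\operatorname{tr}\Lambda(I-M^\top M).$$
In particular, $\Phi$ is nondecreasing in each variable. The convex function $Q'\mapsto\kappa(Q')+\frac12\operatorname{tr}\Lambda(I-Q')$ has zero gradient at $Q$, so its minimum is $c_0$. Lemma 3 yields
$$\Phi(N,N)-\Phi(0,0)\ge\Big(c_0-\frac{p^2}{2d}\Big)(N-\sqrt N)\ge Nc_0-o(n). \tag{7}$$
Here we used $c_0\le\delta\log K+p/2$, $p^2=o(n)$ and $d=O(n)$.

*Endpoints.* We have $\Phi(0,0)=H(Y\mid A,R)-nh_\phi(I)$ in dimension $d$. In dimension $d+N$,
$$\Phi(N,N)\le I(W;\Xi_N)+nH(y\mid\Xi_N^\top a,r)-nh_\phi(I).$$
Each row of $W$ has second moment matrix $I/(d+N)$. By the Gaussian entropy bound,
$$I(W;\Xi_N)\le\tfrac{d+N}2\log\det\big(I+\tfrac N{d+N}\Lambda\big)=(d+N)c_0+\tfrac{d+N}2\log\det\big(I-\tfrac d{d+N}Q\big)\le Nc_0+d\kappa(Q).$$
Next, $\Xi_N^\top a=\sqrt N\Lambda^{1/2}s+\|a\|z$, where $z$ is standard Gaussian and independent of $(W,a,r,y)$. With probability $1-o(1)$ we have $\|a\|^2\le N+2d$. On this event we can add Gaussian noise to raise the variance to $N+2d$.

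The added noise depends on $\|a\|$, which is part of the data, so in the bound on $\Phi(N,N)$ we may condition on the degraded statistic instead. Up to $o(1)$ in total variation, this statistic is a linear image of $\xi_{Q_T}$ under an invertible map, where
$$Q_T=\theta\Lambda(I+\theta\Lambda)^{-1}\succeq\theta Q,\qquad\theta=\frac T{T+2}.$$
By (F2) and Lemma 1, the resulting conditional entropy is at most $h_\phi(Q)+2C_L/T+o(1)$. Together with (7), this gives
$$H(Y\mid A,R)\le nh_\phi(Q)+d\kappa(Q)+2C_Ln/T+o(n).$$
Let $T\to\infty$. ∎

## Appendix B. A narrow student sees the best marginal

Consider an index model with any link $\phi$. We allow infinitely many labels if $k$ is fixed. Let $\pi$ be a prior on pairs $(\Theta,\ell)$ that is invariant under left rotations of $\Theta\in\mathbb R^{d\times k}$. Assume that $\|\Theta\|\le1$ and that $\ell(u,r,y)\in[0,B]$ is $B$-Lipschitz in $u$, with $B$ fixed. Put
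$$Z(A)=\int\exp\Big(-\sum_i\ell(\Theta^\top a_i,r_i,y_i)\Big)d\pi .$$
Let $Z_{\mathcal G}(A)$ be the integral restricted to $\Theta\in\mathcal G$. We only use sets $\mathcal G$ of positive mass that are defined through $W^\top\Theta$.

For $U\in\mathrm{St}(p,k')$ with $0\le k'\le p$, and an independent copy $\tilde A$ of $A$, define
$$P_U=W(I-UU^\top)W^\top,\qquad A^U=A(I-P_U)+\tilde AP_U,\qquad\mathcal G_U(\gamma)=\{\Theta:\|P_U\Theta\|\le\gamma\}.$$
Then $(WU,A^U,R,Y)$ is the index model with the *marginal link*
$$\phi_U(\cdot\mid u,r)=\mathbb E_z\,\phi(\cdot\mid Uu+(I-UU^\top)z,r).$$
Moreover, the law of $(A^U,R,Y)$ given $W$ depends only on $WU$. Marginalization preserves $L$-regularity, and $h_{\phi_U}(Q)=h_\phi(UQU^\top)$.

By invariance, the conditional means of $\log Z_{\mathcal G}(A)$ and $\log Z_{\mathcal G}(A^U)$ given $W$ are constants. Given $W$, the samples are independent, and each changes these quantities by at most $B$. By McDiarmid's inequality, both are sub-Gaussian around their means with variance proxy $nB^2$.

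**Lemma 4.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d., and let $\mu$ be a probability measure. Let $\ell_\theta,\ell'_\theta$ take values in $[0,B]$ and satisfy $\sup_\theta\mathbb E|\ell_\theta(\zeta)-\ell'_\theta(\zeta)|\le\gamma$. Put $Z=\int e^{-\sum_i\ell_\theta(\zeta_i)}d\mu(\theta)$, and define $Z'$ likewise. Then*
$$\frac1n|\mathbb E\log Z-\mathbb E\log Z'|\le\inf_{t>0}\frac{B+\gamma e^{tB}/B}t,$$
*and the right side tends to $0$ as $\gamma\to0$.*

*Proof.* The Gibbs measure $\nu$ associated with $Z$ satisfies $\mathrm{KL}(\nu\|\mu)\le Bn$. Put $S_\theta=\sum_i|\ell_\theta-\ell'_\theta|(\zeta_i)$. The Jensen and Donsker–Varadhan inequalities give
$$\log Z-\log Z'\le\int S_\theta\,d\nu\le\frac1t\Big(Bn+\log\int e^{tS_\theta}d\mu\Big).$$
Take expectations, use $\mathbb Ee^{tS_\theta}\le(1+\gamma e^{tB}/B)^n$, and then exchange $Z$ and $Z'$. ∎

Condition on $W$, and let $\Theta\in\mathcal G_U(\gamma)$. For each fixed label, $\ell(\Theta^\top a,r,y)$ is $B\gamma$-Lipschitz in $P_Ua$. The Poincaré inequality, summed over labels, gives
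$$\mathbb E|\ell(\Theta^\top a,r,y)-\ell(\Theta^\top a^U,r,y)|\le\sqrt2KB\gamma .$$
For arbitrary labels, the Lipschitz property gives the bound $\sqrt{2k}B\gamma$ directly. By Lemma 4, there is a function $\beta$, independent of $d$ and $U$, with $\beta(\gamma)\to0$ as $\gamma\to0$, such that
$$|\mathbb E\log Z_{\mathcal G}(A)-\mathbb E\log Z_{\mathcal G}(A^U)|\le n\beta(\gamma)\qquad\text{for all }\mathcal G\subset\mathcal G_U(\gamma). \tag{8}$$

**Proposition 2.** *Let $p,k=o(d)$ and $n\to\infty$.*

*(a) Uniformly in $U$, $\ \mathbb E\log Z(A)\ge\mathbb E\log Z(A^U)-o(n)$.*

*(b) If $p^2=o(n)$, then $\mathbb E\log Z(A)\le\sup_{U\in\mathrm{St}(p,\min(k,p))}\mathbb E\log Z(A^U)+o(n)$.*

*Proof.* (a) Fix $\gamma>0$ and put $\mathcal G=\mathcal G_U(\gamma)$. Given $(WU,A^U,R,Y)$, the matrix $P_U$ projects onto a uniform subspace of $(WU)^\perp$ of dimension at most $p$. For each $\Theta$, the standard norm bound for a block of a Haar matrix shows that $\|P_U\Theta\|$ has conditional mean $O(\sqrt{(p+k)/d})=o(1)$.

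Hence $\pi(\mathcal G)\to1$, and $Z_{\mathcal G}(A^U)/Z(A^U)\to1$ in probability. This ratio is always at least $e^{-Bn}\pi(\mathcal G)$, so its expected logarithm is $o(n)$. Now use $Z(A)\ge Z_{\mathcal G}(A)$ and (8), and let $\gamma\to0$.

(b) If $k\ge p$, take $U=I$. Otherwise, take a $\gamma$-net of the $p\times k$ matrices of norm at most one. For each net point, choose $U\in\mathrm{St}(p,k)$ whose range contains the range of that point. If $W^\top\Theta$ is within $\gamma$ of the net point, then $\Theta\in\mathcal G_U(\gamma)$. So at most $(3/\gamma)^{pk}$ of these sets cover all $\Theta$. The sub-Gaussian maximal inequality gives
$$\mathbb E\log Z(A)\le\max_U\mathbb E\log Z_{\mathcal G_U(\gamma)}(A)+pk\log\tfrac3\gamma+B\sqrt{2npk\log\tfrac3\gamma}.$$
The last two terms are $o(n)$. Apply (8) and let $\gamma\to0$. ∎

## Appendix C. Reduction of a general target

In model (1), put $r_i=\|a_i\|$ and $a_i'=\rho_ia_i/r_i$, where the $\rho_i$ are independent $\chi_d$ variables. Then $A'$ is a standard Gaussian matrix independent of $R$. For every $\Theta$ with $m$ columns and $\|\Theta\|\le1$,
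$$\mathbb E\|\Theta^\top(a_i-a_i')\|\le\sqrt{2m/d}. \tag{9}$$

**Proposition 3.** *Assume (A1)–(A3) and fix $\epsilon\in(0,1/6)$. There is $L$ with the following property. For any subspaces $V_0\subset\mathbb R^d$ of dimension $o(d)$ and all large $d$, there are $p\le\dim V_0+L\delta$, a matrix $V\in\mathrm{St}(d,p)$ whose range contains $V_0$, and an $L$-regular link $\phi\ge\epsilon/K$ such that:*

*(a) With $W=OV$, there are labels $Y'$ that differ from $Y$ in at most $3\epsilon n$ places on average and that, given $(W,A,A')$, are independent with laws $\phi(\cdot\mid W^\top a_i',r_i)$.*

*(b) $|h(VQV^\top)-h_\phi(Q)|\le\omega(3\epsilon)$ for all $0\preceq Q\preceq I_p$.*

In particular, $(W,A',R,Y')$ is an index model.

*Proof. Smoothing.* By (A3), we can fix $\eta$ such that, for large $d$,
$$f_1(\cdot\mid x)=(1-\epsilon)\,\mathbb E_zf(\cdot\mid\sqrt{1-\eta}\,x+\sqrt\eta\,z)+\epsilon/K$$
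is within $3\epsilon/2$ of $f$ in expected total variation. Couple $Y$, sample by sample, with labels $Y^1$ drawn from $f_1$. The map $f_1$ is $\eta^{-1/2}$-Lipschitz, by the total variation bound for shifted Gaussians.

*Choice of $V$.* Let $\mathsf T_{y,j}$ be the symmetric tensor of degree-$j$ Hermite coefficients of $f_1(y\mid\cdot)$, normalized so that Parseval's identity holds, and flattened to a $d\times d^{j-1}$ matrix. Put $\Sigma=\sum_{y}\sum_{j\ge1}j^2\,\mathsf T_{y,j}\mathsf T_{y,j}^\top$. Then
$$\operatorname{tr}\Sigma\le\max_jj^2(1-\eta)^j\le\eta^{-2}.$$
Let $V$ span $V_0$ and the top $p_0$ eigenvectors of $\Sigma$, where $p_0=O(\delta)=o(d)$ is chosen below.

View $f_O=f_1(\cdot\mid O^\top\cdot)$ as an element of Gaussian $L^2$ with values in $\mathbb R^K$. Its Hermite tensors are $O^{\otimes j}\mathsf T_{y,j}$. If $OV=O'V$, changing one tensor factor at a time gives
$$\|f_O-f_{O'}\|_{L^2}^2\le\sum_{y,j}j^2\|(O-O')\mathsf T_{y,j}\|_F^2=\|(O-O')\Sigma^{1/2}\|_F^2\le\frac{\|O-O'\|_F^2}{\eta^2p_0}. \tag{10}$$

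*The remaining directions do not help prediction.* Given $\mathcal F=(W,\det O)$, the matrix $O$ has the uniform law $\mu_0$ on a coset of $SO(d-p)$. The mean of $f_O(a)$ under $\mu_0$ is $\bar f(s,t)$, where $s=W^\top a$, $t=\|(I-WW^\top)a\|$, and
$$\bar f(s,t)=\mathbb E_v\,f_1(\cdot\mid Vs+tv)$$
with $v$ a uniform unit vector orthogonal to $V$. The map $\bar f$ is $\eta^{-1/2}$-Lipschitz.

We use concentration on $SO(m)$ [Mec19, Chapter 5]: if $\psi$ is 1-Lipschitz in Frobenius norm, then $\log\mathbb Ee^{\lambda(\psi-\mathbb E\psi)}\le C\lambda^2/m$ for a universal $C$. By Donsker–Varadhan, for any law $\mu$ on the coset,
$$\int\psi\,d(\mu-\mu_0)\le2\sqrt{C\,\mathrm{KL}(\mu\|\mu_0)/(d-p)}.$$
Applying this to linear functionals of $f_O$ and using (10), we get
$$\Big\|\int f_O\,d(\mu-\mu_0)\Big\|_{L^2}^2\le\frac{4C\,\mathrm{KL}(\mu\|\mu_0)}{\eta^2p_0(d-p)}.$$

Let $\mu_i$ be the law of $O$ given $\mathcal F$ and $(a_l,y^1_l)_{l<i}$. Then $\mathbb E\,\mathrm{KL}(\mu_i\|\mu_0)\le n\log K$. The law of $y_i^1$ given $(\mathcal F,A,A',y^1_{<i})$ is $\nu_i=\int f_O(a_i)\,d\mu_i$, and $a_i$ is independent of $(\mathcal F,\mu_i)$. Take $p_0=\lceil C'\delta\rceil$ with $C'=C'(\epsilon,\eta,K)$ large. Then $\nu_i$ is within $\epsilon$ of $\bar f(s_i,t_i)$ in expected total variation.

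*The link and the coupling.* Define $\phi(\cdot\mid s,r)=\bar f\big(s,\sqrt{(r^2-p)_+}\big)$. Since $r^2=\|s\|^2+t^2$,
$$\mathbb E\big|t-\sqrt{(r^2-p)_+}\big|\le\mathbb E\frac{|\|s\|^2-p|}t=O(\sqrt{p/d}). \tag{11}$$
By (9) and (11), $\nu_i$ is within $\epsilon+o(1)$ of $\phi(\cdot\mid W^\top a_i',r_i)$ in expected total variation. For $i=1,\dots,n$ in turn, draw $y_i'$ from $y^1_i$ by a maximal coupling of these two laws, using fresh randomness. Given $(\mathcal F,A,A',y^1_{<i},y'_{<i})$, the label $y_i^1$ still has law $\nu_i$, so $y_i'$ has law $\phi(\cdot\mid W^\top a_i',r_i)$. This proves (a).

For (b), note that $h(VQV^\top)$ depends only on the law of $(y,s,r)$, where $s=V^\top x$ and $r=\|x\|$. Replacing $f$ by $f_1$ changes this law by at most $3\epsilon/2$ in total variation. The label then has conditional law $\bar f(s,t)$, and by (11) we may replace it by $\phi(\cdot\mid s,r)$ at a cost of $o(1)$. Finally, $t^2$ has a unimodal density bounded by $O(d^{-1/2})$, while $\|s\|^2$ has standard deviation $\sqrt{2p}$. So $(s,r)$ is within $O(\sqrt{p/d})$ of the product of its marginals. Now apply (F2). ∎

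## Appendix D. Proofs of Theorems 1 and 2

Consider a rotation-invariant $(k,L_0)$-student with $L_0$ fixed and links bounded below by $\epsilon/K$. It fits Appendix B with $\ell=-\log g$. Replacing $Y$ by $Y'$ changes its expected log-evidence by at most $3\epsilon n\log(K/\epsilon)$. Replacing each $\Theta^\top a_i$ by $\Theta^\top a_i'$ then changes it by $o(n)$, by (9) and Lemma 4 applied given $W$. Thus, with $Z(A')$ computed in the index model of Proposition 3,
$$\big|\mathrm{Loss}(\pi)+\tfrac1n\mathbb E\log Z(A')\big|\le3\epsilon\log(K/\epsilon)+o(1). \tag{12}$$

**Proof of Theorem 1(i).** The law of the data is rotation-invariant. By Jensen's inequality, averaging $\pi$ over left rotations of $\Theta$ does not increase the loss. Replacing each $g$ by $(1-\epsilon)g+\epsilon/K$ increases it by at most $-\log(1-\epsilon)$. So we may use (12).

Take $V_0=\{0\}$. Then $p=O(\delta)$, so $p=o(d)$ and $p^2=o(n)$ by (A2). Let $U\in\mathrm{St}(p,\min(k,p))$. As a function of the labels, $Z(A'^U)$ is a probability distribution determined by $(A'^U,R)$. Gibbs' inequality, Proposition 1 and Proposition 3(b) give, uniformly in $U$,
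$$-\tfrac1n\mathbb E\log Z(A'^U)\ge\tfrac1nH(Y'\mid A'^U,R)=\mathcal L(\phi_U)+o(1)\ge\mathcal L_k(\delta)-\omega(3\epsilon)-o(1).$$
The last step holds because $VUQU^\top V^\top$ has rank at most $k$ and the same value of $\kappa$ as $Q$. Apply Proposition 2(b) and (12), and let $\epsilon\to0$. ∎

**Proof of Theorem 1(ii).** Let $V_0$ be the range of a minimizer in (3), and write this minimizer as $VQV^\top$. Obtain $Q'$ from $Q$ by setting the eigenvalues below $\epsilon/C_L$ to zero. By Lemma 1, $h_\phi(Q')\le h_\phi(Q)+\epsilon$. Since $\|Q\|_F^2/4\le\kappa(Q)\le\delta\log K$, the rank of $Q'$ is $O(\delta)$.

Let $k'=\max(1,\operatorname{rank}Q')\le k$, and choose $U\in\mathrm{St}(p,k')$ whose range contains that of $Q'$. Consider the student with link $\phi_U\ge\epsilon/K$ and first layer uniform on $\mathrm{St}(d,k')$, padded with zero columns. It is matched to the marginal model. Propositions 2(a), 1 and 3(b) give
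$$-\tfrac1n\mathbb E\log Z(A')\le\tfrac1nH(Y'\mid A'^U,R)+o(1)=\mathcal L(\phi_U)+o(1)\le\mathcal L_k(\delta)+\epsilon+\omega(3\epsilon)+o(1).$$
Use (12) and take $\epsilon$ small. ∎

**Proof of Theorem 2.** Every student has loss at least $H(Y\mid A)/n$, so Theorem 1(ii) gives the upper bound. For the lower bound take $V_0=\{0\}$, so that $p\le k$ for large $d$. By (F1) and Propositions 1 and 3,
$$\tfrac1nH(Y\mid A)=\tfrac1nH(Y\mid A',R)\ge\mathcal L(\phi)-\omega(3\epsilon)-o(1)\ge\mathcal L_k(\delta)-2\omega(3\epsilon)-o(1).$$
Let $\epsilon\to0$.

For the test loss, let $\mathcal H(m)=\sum_{i<m}e_i$ be the conditional entropy of $m$ labels. The sequence $e_i$ is nonincreasing. Apply the formula at $n_-$, and use $Q_-$ as a trial matrix at $n$. This gives
$$(n-n_-)e_n\le\mathcal H(n)-\mathcal H(n_-)\le(n-n_-)h(Q_-)+o(n).$$
In the same way, $(n_+-n)e_n\ge\mathcal H(n_+)-\mathcal H(n)\ge(n_+-n)h(Q_+)-o(n)$. ∎

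## Appendix E. Proof of Theorem 3

We use Appendix B with constant covariates.

**Information in a marginal.** For each fixed $U$,
$$\tfrac1nI(Y;A^U)\to\sup_Q\{\Psi(UQU^\top)-\kappa(Q)/\delta\}. \tag{13}$$
Indeed, a finite quantization $[y]$ changes each side by at most $I(y;s\mid[y])=I(y;s)-I([y];s)$, which can be made arbitrarily small. A fixed link with finitely many labels is an $L^1$ limit of regular links, by the smoothing of Appendix C. So (13) follows from Proposition 1, (F1) and (F2).

**No recovery in a marginal.** Let $\delta<\delta_k$ and $U\in\mathrm{St}(p,\min(k,p))$. Put $\mathcal D=(A^U,Y)$. Choose $\tau\in(0,1)$ with $\delta/(1-\tau)<\delta_k$, and let $F$ be a uniform $\lfloor\tau d\rfloor$-frame orthogonal to $WU$. By (13) in dimension $d-\lfloor\tau d\rfloor$,
$$I(F;\mathcal D)\le I(Y;A^U,F)=o(d).$$

Let $\Theta\in\mathrm{St}(d,k)$ be any random matrix drawn given $(WU,\mathcal D)$. Fix $\epsilon>0$, and let $\Gamma$ approximate $\Theta^\top WU$ within $\epsilon/4$ in a finite net. Apply Lemma 2 with $X=(\mathcal D,\Theta,\Gamma)$. On the event $\mathcal E=\{\|\Theta^\top WU\|\ge\epsilon\}$ we have $\|M\|\ge\epsilon/2$, and so $\kappa(M^\top M)\ge\epsilon^4/64$. Since $I(F;X)\le I(F;\mathcal D)+I(WU;\Theta\mid\mathcal D)+O(1)$, we obtain
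$$2cd\;\mathbb P(\mathcal E)\le I(WU;\Theta\mid\mathcal D)+o(d),\qquad c=\tau\epsilon^4/128. \tag{14}$$
If $\delta<\delta_p$, this argument applies with $U=I_p$, for any fixed number of columns of $\Theta$. For an estimator the conditional information is zero, which proves (iii).

**Proof of (i).** Let $\nu$ be the Gibbs measure for the data $(A^U,Y)$, and let $q=\nu(\mathcal E)$. Draw $\Theta$ from $\nu$ conditioned on $\mathcal E$ when $q\ge e^{-cd}$, and from $\nu$ otherwise. As $\nu$ depends only on $\mathcal D$,
$$I(WU;\Theta\mid\mathcal D)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\Theta\mid WU,\mathcal D)\,\|\,\nu\big)\le cd\;\mathbb P(q\ge e^{-cd}).$$
Also $\mathbb P(\mathcal E)\ge\mathbb P(q\ge e^{-cd})$. So (14) implies that $q<e^{-cd}$ with probability tending to one.

Choose $\gamma\le\epsilon$ with $\delta\beta(\gamma)<c/2$; note that $c$ does not depend on $U$. As in Proposition 2(b), the set $\{\|W^\top\Theta\|\ge2\epsilon\}$ is covered by a fixed finite number of sets
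$$\mathcal G=\mathcal G_U(\gamma)\cap\{\|W^\top\Theta\|\ge2\epsilon\}.$$
We discard those of zero mass. Each remaining set is contained in the corresponding $\mathcal E$. By (8), Proposition 2(a) and concentration, with probability tending to one,
$$\log Z_{\mathcal G}(A)\le\log Z_{\mathcal G}(A^U)+\tfrac{cd}2+o(d)\le\log Z(A^U)-\tfrac{cd}2+o(d)\le\log Z(A)-\tfrac{cd}2+o(d).$$
Hence the Gibbs mass of $\{\|W^\top\Theta\|\ge2\epsilon\}$ tends to zero in probability.

**Proof of (ii).** Choose $Q$ of rank at most $k$ and a finite quantization such that $I([y];\xi_Q)-\kappa(Q)/\delta\ge2c_1>0$. From now on use the quantized labels, with link $\phi$. Let $U\in\mathrm{St}(p,\min(k,p))$ have range containing that of $Q$. Smooth $\phi$ to a regular link $\phi'\ge\epsilon/K$ within $3\epsilon/2$ in expected total variation. Take the loss $\ell=-\log\phi'_U$, ignoring any surplus columns of $\Theta$.

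Couple the labels with labels drawn from $\phi'$. Propositions 2(a) and 1, together with (F2), give for small $\epsilon$ and large $d$
$$\tfrac1n\mathbb E\log Z(A)\ge-\mathcal L(\phi'_U)-\tfrac32\epsilon\log(K/\epsilon)-o(1)\ge-H([y])+c_1 .$$
Now apply (8) with the empty frame. In that case the resampled inputs are independent of the labels, and $\mathcal G=\{\|W^\top\Theta\|\le\gamma\}$. By Gibbs' inequality,
$$\tfrac1n\mathbb E\log Z_{\mathcal G}(A)\le-H([y])+\beta(\gamma).$$
Choose $\gamma$ with $\beta(\gamma)<c_1/2$. By concentration, the Gibbs mass of $\mathcal G$ tends to zero in probability. ∎

## Appendix F. Proofs for the remarks and the example

**Remark 1.** Quantization lowers both $I(Y;A)/n$ and $I(y;\xi_Q,\|x\|)$ by at most $I(y;x\mid[y])$. A student for $[y]$ gives a student for $y$ with the same relative loss, by using the law of $y$ inside each cell. Conversely, the evidence of a student for $y$ is the evidence of its quantized version times a conditional density of $Y$ given $([Y],A)$. By Gibbs' inequality, the expected logarithm of this last factor is at most $I(Y;A\mid[Y])\le nI(y;x\mid[y])$. The statements for $y$ thus follow from those for $[y]$.

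**Inequality (4).** We have $\mathbb E[\xi_Q\xi_Q^\top\mid y]=I+S$, where $S=Q^{1/2}E(y)Q^{1/2}$ has mean zero. The Gaussian entropy bound gives
$$\Psi(Q)\ge\tfrac12\mathbb E[\operatorname{tr}S-\log\det(I+S)].$$
The integrand is nonnegative, so Fatou's lemma yields $\liminf_{t\to0}\Psi(tM)/t^2\ge\frac14\mathbb E\operatorname{tr}(E(y)ME(y)M)$. On the other hand, $\kappa(tM)/t^2\to\|M\|_F^2/4$.

**The parity example.** Take $Q=(1-(4p)^{-2})I$. Each coordinate of $\xi_Q$ has the wrong sign with probability at most $1/(8p)$. So $y$ can be predicted with error at most $1/8$, and $\Psi(Q)$ is bounded below by a constant. Since $\kappa(Q)\le p\log(4p)$, we get $\delta_p=O(p\log p)$.

For a unit vector $u$, put $m(t)=\mathbb E[y\mid\langle u,s\rangle=t]$, and let $\varphi$ be the standard Gaussian density. For $p\ge2$, the Hermite coefficients of $m$ of degrees $0$ and $1$ vanish. Bounding KL by $\chi^2$ gives
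$$\Psi(quu^\top)\le q^2\int m^2\varphi,\qquad\text{while}\qquad\kappa(quu^\top)\ge q^2/4 .$$
The Fourier transform of $m\varphi$ is $\prod_j\chi(tu_j)$, where $\chi(t)=\mathbb E[\operatorname{sign}(s_1)e^{its_1}]$. The function $\chi$ is square integrable, and $\rho=\sup|\chi|<1$. Some $|u_j|$ is at least $p^{-1/2}$, so Plancherel's identity gives $\int m^2\varphi^2\le C\sqrt p\,\rho^{2(p-1)}$. As $|m|\le1$, Hölder's inequality gives
$$\int m^2\varphi\le\Big(\int m^2\varphi^2\Big)^{1/3}\Big(\int\varphi^{1/2}\Big)^{2/3}.$$
This is exponentially small in $p$, uniformly in $u$, so $\delta_1\ge e^{cp}$ for large $p$.

Finally, for $u=p^{-1/2}(1,\dots,1)$, the degree-$p$ Hermite coefficient of $m$ is a nonzero multiple of $\prod_ju_j$. Hence $\Psi(quu^\top)>0$ for $q\in(0,1)$, and $\delta_1<\infty$. ∎
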